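# Augmented mixture variational inference reduces to model enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of product distributions can be fitted to a spike-and-slab posterior directly, or after augmentation with latent coefficients that are independent of the inclusion indicators within each component. Augmentation adds a divergence penalty, which a large mixture could in principle avoid. We determine the accuracy it attains. For every design and every $K$, the optimal augmented error with $K$ components equals that of the best mixture of $K$ fixed-support Gaussian products, up to a remainder independent of $K$. The remainder vanishes when an explicit measure of posterior model size is $o(\sqrt n)$, and this threshold is sharp. Every nearly optimal augmented fit is then close in total variation to such a list of models. We evaluate the error in two regimes where direct mean field is asymptotically exact. For weak signals, it is quadratic in $\log K$, and undersized mixtures multiply inclusion log-odds by an explicit factor. For pure noise, a bounded error persists for every polynomial number of components and has a compound Poisson limit formula.

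## 1 Introduction

A sparse regression coefficient can be written as an inclusion indicator times a latent Gaussian variable (Kuo and Mallick, 1998). This representation leaves the posterior of the coefficient unchanged, but it affects variational approximation. The latent variable is concentrated when its predictor is included and follows the diffuse prior otherwise. A factor that is independent of the indicator must serve both cases.

The consequences for a single product distribution are well recognized. Titsias and Lázaro-Gredilla (2011) and Carbonetto and Stephens (2012) keep each indicator paired with its coefficient. Ormerod et al. (2017) show that separating them forces some fitted coefficients numerically to zero. For one predictor and a shrinking continuous spike, Spence (2020) shows that separation drives the inclusion probability to zero or one.

Mixtures are less well understood. Spence (2020) uses an augmented mixture of 50 components as a numerical baseline. Li, Golub and Lu (2026) show that the augmented objective exceeds the direct objective by a conditional divergence on the unused latent variables, and their simulations favor direct fitting. They also note that this penalty does not add over components. Indeed, many narrow Gaussians can average to the prior, so a mixture can have a small penalty even when every component has a large one. The general information bound says only that $K$ components gain at most $\log K$ (Bishop et al., 1997; Jaakkola and Jordan, 1998). This leaves a natural question: how accurate is the best augmented mixture of a given size, and what does it look like?

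We show that it is a list of $K$ models, up to a small error. Augmented mixture inference therefore behaves like Occam's window and particle approximations, which retain a limited set of probable models (Madigan and Raftery, 1994; Saeedi et al., 2017; Ročková, 2018). The result is nonasymptotic, uniform in $K$, and free of conditions on the correlations between predictors. It yields exact limiting error curves. In one regime the information bound misses the required $\log K$ by a factor of two. In another it allows a bounded $K$, although no polynomial $K$ suffices.

The proof conditions on the unused latent variables. They carry no information about the regression under the posterior, but under an augmented component they nearly reveal which predictors were excluded. We combine this observation with two familiar devices: subsampling a mixture at an information cost (see Austin, 2020), and hiding a sampled label among independent alternatives, as in the analysis of importance-weighted bounds (Domke and Sheldon, 2018).

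## 2 Model and mixtures

### 2.1 Spike-and-slab regression

We use the model of Li et al. (2026). For a fixed $X\in\mathbb R^{n\times p}$ with columns $X_j$,
$$
y\mid\beta\sim N_n(X\beta,\sigma^2I_n),\qquad \beta_j=\gamma_j\beta_j^+,\qquad \gamma_j\sim\operatorname{Bernoulli}(\omega),\qquad \beta_j^+\sim N(0,\tau^2),
$$
with independent priors and known $\sigma,\tau>0$ and $0<\omega<1$. Let $\Pi^+$ be the posterior of $(\gamma,\beta^+)$ and $\Pi$ that of $z=(\gamma,\beta)$. The support is $S=\{j:\gamma_j=1\}$, and $\pi_S$ is its posterior probability. Given $S$, the active coefficients have law $N(m_S,A_S^{-1})$, where
$$
A_S=\sigma^{-2}X_S^\top X_S+\tau^{-2}I,\qquad m_S=\sigma^{-2}A_S^{-1}X_S^\top y .
$$
The smallest reverse Kullback–Leibler (KL) divergence of a Gaussian product from this law is $d_S=\frac12\log\{\prod_j(A_S)_{jj}/\det A_S\}$. We write $d_{\rm TV}$ for total variation distance, $\varphi(\cdot\,;\mu,v)$ for the $N(\mu,v)$ density, and $\varphi$ alone for the standard normal density.

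### 2.2 Direct and augmented objectives

The augmented family $\mathcal Q_K^+$ consists of the laws
$$
Q^+=\sum_{k=1}^Kw_k\bigotimes_{j=1}^p\{\operatorname{Bernoulli}(\alpha_{kj})\otimes N(\mu_{kj},v_{kj})\}
$$
of $(\gamma,\beta^+)$, where $w$ is a probability vector, $\alpha_{kj}\in[0,1]$ and $v_{kj}>0$. We denote the component label by $C$. The induced laws $Q$ of $z$ form the direct family $\mathcal Q_K$. The two optimal errors are
$$
a_K=\inf_{\mathcal Q_K}D_{\rm KL}(Q\|\Pi),\qquad a_K^+=\inf_{\mathcal Q_K^+}D_{\rm KL}(Q^+\|\Pi^+).
$$
Let $\mathcal N=N_p(0,\tau^2I)$, with marginals $\mathcal N_{S^c}$. The chain rule gives the identity of Li et al. (2026, Section 2.3),
$$
D_{\rm KL}(Q^+\|\Pi^+)=D_{\rm KL}(Q\|\Pi)+\mathbb E_QD_{\rm KL}\{Q^+(\beta^+_{S^c}\mid z)\,\|\,\mathcal N_{S^c}\}.\tag{1}
$$

### 2.3 Model lists

A *$K$-list* is a mixture of at most $K$ laws, each with a deterministic support and independent Gaussian active coefficients. Supports may repeat. Let $\mathcal E_K$ be the family of $K$-lists and $b_K=\inf_{R\in\mathcal E_K}D_{\rm KL}(R\|\Pi)$. A list has no penalty in (1) when its unused latent variables follow the prior. Hence
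$$
a_K\le a_K^+\le b_K\le b_1=\min_S(d_S-\log\pi_S).
$$
If $r_K$ is the total probability of the $K$ most probable supports, then
$$
-\log r_K\le b_K\le-\log\max_{|\mathcal S|\le K}\sum_{S\in\mathcal S}\pi_Se^{-d_S}.\tag{2}
$$
The lower bound holds because a list is carried by an event of posterior probability at most $r_K$. The upper bound is Proposition 3 of Li et al. (2026).

## 3 Theoretical analysis

We first compare augmented mixtures with lists for a fixed dataset, and then evaluate the error in two sampling models. The appendices contain the proofs.

### 3.1 Augmented capacity

Define
$$
\kappa=1+\frac{\tau^2}{\sigma^2}\min_j\|X_j\|^2,\qquad s_*=b_1+\log\mathbb E_\Pi2^{|S|}+\log\kappa,\qquad \epsilon=\frac{s_*}{\sqrt\kappa},
$$
and put $\psi(\epsilon)=\epsilon\log(e+1/\epsilon)$.

**Theorem 1 (Reduction to lists).** *There are absolute constants $c_0,C_0>0$ such that, if $\kappa\ge3$ and $s_*\le c_0\kappa$, then*
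$$
0\le b_K-a_K^+\le C_0\,\psi(\epsilon)\qquad\text{for every }K\ge1.
$$

The quantity $s_*$ measures posterior model size. Suppose that $\|X_j\|^2=n$ and that $\sigma,\tau$ are fixed, so $\kappa\asymp n$. Put $\bar s=\log_2\mathbb E_\Pi2^{|S|}\ge\mathbb E_\Pi|S|$. Comparison with weights proportional to $p^{-|S|}$ bounds the entropy of $(\pi_S)$ by $\bar s\log p+1$. Also, $d_S\le\frac12|S|\log\kappa$. Thus $s_*=O\{(1+\bar s)\log(np)\}$, and the remainder vanishes whenever this is $o(\sqrt n)$. Exactly collinear predictors are allowed.

Equality of optimal values does not describe the fitted distribution, whose direct divergence could be smaller than its augmented objective. The next result describes the fit itself.

**Theorem 2 (Structure of the fit).** *The constants in Theorem 1 can be chosen so that the following also holds under its conditions. Suppose $Q^+\in\mathcal Q_K^+$ satisfies $D_{\rm KL}(Q^+\|\Pi^+)\le a_K^++\eta$, and $\Delta=\eta+\psi(\epsilon)\le c_0$. Then some $R\in\mathcal E_K$ satisfies*
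$$
d_{\rm TV}(Q,R)\le C_0\Delta^{1/4},\qquad D_{\rm KL}(R\|\Pi)\le b_K+C_0\Delta^{1/2}.
$$
*In particular, $d_{\rm TV}(Q,\Pi)\ge1-r_K-C_0\Delta^{1/4}$.*

Each component is able to spread its mass over $2^p$ supports, but the fitted mixture places almost all its mass on $K$ of them. The condition $s_*=o(\sqrt\kappa)$ for a vanishing remainder cannot be weakened.

**Proposition 1 (Sharpness).** *Let $X^\top X=nI_p$ and $\omega=1/2$. There is a response for which $s_*=p\log3+\log\kappa$ and, for integers $0\le k\le p$,*
$$
b_{2^k}-a_{2^k}^+\ge(p-k)\log(1+\kappa^{-1/2}).
$$

For $p\ge\log\kappa$ and $k\le p/2$, this lower bound has order $\epsilon$. Theorem 1 therefore has the optimal order when $\epsilon$ is bounded below, and is optimal up to $\log(1/\epsilon)$ otherwise.

### 3.2 Model size uncertainty

The direct objective does not always improve on enumeration.

**Proposition 2 (Known model size).** *Along any sequence of posteriors with $b_1=O(1)$ and $\Pi(|S|=s_n)\to1$ for some integers $s_n$, we have $\sup_K(b_K-a_K)\to0$. Hence $\sup_K(a_K^+-a_K)\to0$.*

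This covers a fixed number of competing explanations of equal size, with bounded $d_S$. When $b_1$ is bounded, a persistent advantage in the direct optimum thus requires uncertainty about how many predictors are active.

### 3.3 Asymptotic results

Now let $y\sim N_n(X\beta^0,\sigma^2I_n)$, where $\beta^0$ has support $S_0$ of size $s_0$. The scales $\sigma,\tau$ are fixed, $\|X_j\|^2=n$, and limits of random quantities are in probability. In an orthogonal design, a predictor has posterior inclusion probability $1/2$ when its absolute $z$-score equals $t_n$, where
$$
t_n^2=\frac{\kappa}{\kappa-1}\Big(2\log\frac{1-\omega}{\omega}+\log\kappa\Big).
$$
Write $\chi=\max_{i\ne j}|X_i^\top X_j|/n$ and $\pi_j=\Pi(\gamma_j=1)$.

**Assumption 1 (Weak signals).** We have $p\ge n$ and $\omega=p^{-a}$ for a fixed $a>2$. For $j\in S_0$, $\sqrt n|\beta_j^0|/\sigma=t_n+\delta_j$ with $|\delta_j|\le B$ for a fixed $B$. Moreover, $\sqrt{\log p}=o(s_0)$, $s_0=o(\sqrt n)$ and $\chi s_0^2\log p\to0$.

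The last condition is automatic for orthogonal designs. It also holds with $p\gg n$ when $\chi=O(\sqrt{\log p/n})$ and $s_0^2\log^{3/2}p=o(\sqrt n)$. Define
$$
H_n=\frac{\pi^2}{3t_n}\sum_{j\in S_0}\varphi(\delta_j)\asymp\frac{s_0}{\sqrt{\log p}} .
$$

**Theorem 3 (Quadratic law).** *Under Assumption 1, $a_1\to0$, whereas*
$$
\sup_{K\ge1}\left|\frac{a_K^+}{H_n}-\frac12\Big(1-\frac{\log K}{H_n}\Big)_+^2\right|\to0 .
$$
*Suppose further that $\log K_n/H_n\to x$, and let $Q_n$ be induced by a member of $\mathcal Q^+_{K_n}$ with divergence $a^+_{K_n}+o_{\mathbb P}(1)$.*

1. *If $x>1$, then $d_{\rm TV}(Q_n,\Pi)\to0$. If $x<1$, then $d_{\rm TV}(Q_n,\Pi)\to1$.*
2. *If $0<x<1$ and $\mathcal U=\{j:u\le\pi_j\le1-u\}$ for a fixed $0<u<1/2$, then*
$$
\frac1{|\mathcal U|}\sum_{j\in\mathcal U}\left|Q_n(\gamma_j=1)-\frac{\pi_j^{1/x}}{\pi_j^{1/x}+(1-\pi_j)^{1/x}}\right|\to0 .
$$

The information bound $a_K^+\ge a_1^+-\log K$ is the tangent to this parabola at $K=1$. The actual threshold is $\log K\sim2a_1^+$, twice what that bound requires. Below the threshold, the fit is systematically overconfident: it multiplies the log-odds of most uncertain predictors by $H_n/\log K$.

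**Theorem 4 (Pure noise).** *Suppose $X^\top X=nI_p$, $p\to\infty$, $\beta^0=0$ and*
$$
\frac{\omega}{1-\omega}=\frac{\lambda}{2p}\sqrt{\frac{\pi\kappa}{\log p}}
$$
*for a fixed $\lambda>0$. Then $a_1=0$ and $a_1^+\to\lambda$. For every fixed $x>0$ and $K=\lceil p^x\rceil$,*
$$
a_K^+\to-\log\Pr\Big\{\sum_{i=1}^{N}(1-U_i^2)\le x\Big\}>0,
$$
*where $N\sim\operatorname{Poisson}(\lambda)$ and the $U_i\sim\operatorname{Uniform}(0,1)$ are all independent.*

Here the posterior includes only about $\lambda$ predictors and belongs to the direct mean-field family. The augmented error is bounded already at $K=1$, yet no polynomial number of components removes it.

## 4 Discussion

The direct and augmented objectives are defined on the same induced family, but they use it differently. The augmented optimum spends at least one component on each model it represents. Proposition 2 shows that this costs nothing when a few explanations of equal size compete. Theorems 3 and 4 show that it is expensive when many inclusion decisions are separately uncertain. These statements concern global optima, so better proposals or joint refinement cannot lower the augmented objective further.

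The constants are not intended for small samples, and the bounds do not quantify the differences that Li et al. (2026) observe at $n=80$. Two questions remain. The logarithm in $\psi$ may be removable. It would also be useful to know how much is recovered by giving the unused latent variables a tuned pseudo-prior (Carlin and Chib, 1995), since our argument relies on their prior being diffuse.

## AI use statement

This paper, including its proofs, was written by an AI system. No numerical experiments were run.

## Appendix A. Mixture calculations

We use Pinsker's inequality and the following standard facts, valid for any target $\Pi$. If a random law $Q_V$ has mean $Q$, then
$$
\mathbb ED_{\rm KL}(Q_V\|\Pi)=D_{\rm KL}(Q\|\Pi)+\mathbb ED_{\rm KL}(Q_V\|Q).\tag{3}
$$
If $V$ takes two values with probabilities $q$ and $1-q$, the last term is at most the binary entropy $h(q)$. For real $x$, $\max_q\{h(q)-qx\}=\log(1+e^{-x})$. Finally, for nonnegative $f$ and events $W$,
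$$
\mathbb E_Qf\le D_{\rm KL}(Q\|\Pi)+\log\mathbb E_\Pi e^f,\qquad Q(W)\le\frac{D_{\rm KL}(Q\|\Pi)+\log2}{\log\{1/\Pi(W)\}}.\tag{4}
$$

### A.1 Shortening a list

**Lemma 1.** *If $R\in\mathcal E_M$ and $K\le M$, there is a random $R_I\in\mathcal E_K$ with mean $R$ and $\mathbb ED_{\rm KL}(R_I\|R)\le\log(M/K)$. Consequently, $b_M\ge b_K-\log(M/K)$.*

*Proof.* Draw a label $C\in\{1,\dots,M\}$ and a point $z$ from $R$. Given $C$, and independently of $z$, choose $I$ uniformly among the $K$-subsets containing $C$. The conditional law $R_I$ of $z$ given $I$ is a $K$-list.

The quantity $\mathbb ED_{\rm KL}(R_I\|R)$ is the mutual information between $I$ and $z$. By data processing, it is at most that between $I$ and $C$, which is at most
$$
\log\binom MK-\log\binom{M-1}{K-1}=\log(M/K).
$$
The last assertion follows from (3). ∎

### A.2 Conditioning on unused coefficients

Fix $Q^+\in\mathcal Q_K^+$ with finite divergence $D=D_{\rm KL}(Q^+\|\Pi^+)$, and fix $0<\theta\le1/2$. Let $G_{k,S}$ be the law of $z$ with support $S$ and independent active coefficients $N(\mu_{kj},v_{kj})$. Put $S_k=\{j:\alpha_{kj}>0\}$, and call the $K$ pairs $(k,S_k)$ *default pairs*. Define
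$$
\rho_{k,S}(x)=\prod_{j\in S}\alpha_{kj}\prod_{j\notin S}(1-\alpha_{kj})\frac{\varphi(x_j;\mu_{kj},v_{kj})}{\varphi(x_j;0,\tau^2)},\qquad
\Gamma=\max_k\sum_{S\ne S_k}\int\rho_{k,S}^\theta\,d\mathcal N .
$$
Set $\lambda_{k,S}=1$ for default pairs and $\lambda_{k,S}=\min(1,\rho_{k,S}^\theta)$ for all others.

Draw $(C,\gamma,\beta^+)$ from the mixture and put $J=(C,S)$. Let $\xi_j=\beta_j^+$ for $j\notin S$, and let $\xi_j$ be an independent $N(0,\tau^2)$ draw for $j\in S$. Then
$$
\Pr\{J=(k,S),\ \xi\in dx\}=w_k\rho_{k,S}(x)\,\mathcal N(dx).\tag{5}
$$
Form a random set $\mathcal A$ that contains $J$, and contains every other pair $(k,S)$ independently with probability $\lambda_{k,S}(\xi)$. Write $V=(\xi,\mathcal A)$, with law $\mathbb V$, and let $N=N(V)$ count the nondefault pairs in $\mathcal A$.

Given $J$, the point $z$ has law $G_J$ and is independent of $V$. Hence the conditional law $Q_V$ of $z$ given $V$ is a mixture of the $G_{k,S}$ with $(k,S)\in\mathcal A$. It belongs to $\mathcal E_{K+N}$, so Lemma 1 gives
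$$
g(V):=D_{\rm KL}(Q_V\|\Pi)-b_K+\log(1+N/K)\ge0 .
$$

Let $\mathbb M$ be the law of $V$ obtained by drawing $\xi\sim\mathcal N$ and including every pair independently with probability $\lambda_{k,S}(\xi)$. Then $\mathbb E_{\mathbb M}N\le K\Gamma$. Define $d\widetilde{\mathbb M}=Z^{-1}(1+N/K)\,d\mathbb M$, where the normalizing constant satisfies $1\le Z\le1+\Gamma$.

**Lemma 2.** *We have*
$$
D_{\rm KL}(\mathbb V\|\widetilde{\mathbb M})+\mathbb Eg(V)\le D-b_K+2\log(1+\Gamma).\tag{6}
$$
*In particular, $b_K\le D+2\log(1+\Gamma)$.*

*Proof.* By (1), the law of $(z,\xi)$ has divergence $D$ from $\Pi\otimes\mathcal N$. Given $(J,z,\xi)$, the law of $\mathcal A$ has divergence $-\log\lambda_J(\xi)$ from $\mathbb M(\cdot\mid\xi)$. Expand the divergence of the law of $(z,V)$ from $\Pi\otimes\mathbb M$ by the chain rule in both orders, and use convexity to average over $J$. This gives
$$
D_{\rm KL}(\mathbb V\|\mathbb M)+\mathbb ED_{\rm KL}(Q_V\|\Pi)\le D-\mathbb E\log\lambda_J(\xi).
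$$
By (5),
$$
\mathbb E\,\lambda_J(\xi)^{-(1-\theta)/\theta}\le1+\sum_kw_k\sum_{S\ne S_k}\int\rho_{k,S}^{\theta}\,d\mathcal N\le1+\Gamma .
$$
Since $(1-\theta)/\theta\ge1$, Jensen's inequality yields $-\mathbb E\log\lambda_J(\xi)\le\log(1+\Gamma)$. Finally,
$$
D_{\rm KL}(\mathbb V\|\mathbb M)=D_{\rm KL}(\mathbb V\|\widetilde{\mathbb M})+\mathbb E\log(1+N/K)-\log Z .
$$
Substitution proves (6), whose left side is nonnegative. ∎

### A.3 Controlling the components

Assume the conditions of Theorem 1, so that $s_*\ge\log\kappa\ge1$ and $\epsilon\ge\kappa^{-1/2}$. Write $u_{kj}=\sqrt{v_{kj}}/\tau$.

**Lemma 3.** *Suppose $Q^+\in\mathcal Q_K^+$ has divergence $D\le a_K^++\eta$ with $\eta\le1$. There is $\bar Q^+\in\mathcal Q_K^+$ with*
$$
D_{\rm KL}(\bar Q^+\|\Pi^+)\le D+2/\kappa,\qquad d_{\rm TV}(\bar Q^+,Q^+)\le\eta+3/\kappa,
$$
*every component of which satisfies*
$$
\sum_j\alpha_{kj}u_{kj}\le4\epsilon,\qquad u_{kj}^2\le8s_*/\kappa\quad(j\in S_k).\tag{7}
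$$

*Proof.* Put $c_{kj}=1+\kappa u_{kj}^2$ and $T=4(s_*+1)\le8s_*$. Call $k$ bad if $\sum_j\alpha_{kj}c_{kj}>T$. Let $W$ be the event that $C$ is bad or that $c_{Cj}>T$ for some $j\in S$, and let $q=\Pr(W)$.

Conditioning on $W^c$ removes the bad components, sets $\alpha_{kj}=0$ wherever $c_{kj}>T$, and changes the weights. If $q<1$, the result is a law $\bar Q^+\in\mathcal Q_K^+$. Replace its zero-weight components by copies of a surviving one. Since $c_{kj}\ge2\sqrt\kappa\,u_{kj}$, it satisfies (7). This finishes the proof if $q=0$, so assume $q>0$.

Consider
$$
f(z)=\tfrac14\{|S|+(\beta_S-m_S)^\top A_S(\beta_S-m_S)\}.
$$
The chi-square moment generating function gives $\mathbb E_\Pi e^f=\mathbb E_\Pi(\sqrt2e^{1/4})^{|S|}\le\mathbb E_\Pi2^{|S|}$. Since $(A_S)_{jj}\ge\kappa/\tau^2$, the mixture satisfies $\mathbb E(f\mid C,S)\ge\frac14\sum_{j\in S}c_{Cj}$. This sum has conditional mean above $T$ given any bad label, and it exceeds $T$ pointwise on the rest of $W$. Thus $\mathbb E(f\mid W)\ge T/4$. By (4), the divergence $D_1$ of the mixture conditioned on $W$ satisfies
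$$
D_1\ge b_1+1+\log\kappa\ge D+\log\kappa .
$$
In particular, $q<1$.

Let $D_0$ be the divergence of $\bar Q^+$. By (3),
$$
D\ge(1-q)D_0+qD_1-h(q).\tag{8}
$$
Minimizing the right side over $q$ gives $e^{-D}\le e^{-D_0}+e^{-D_1}$. Hence $D_0\le D-\log(1-1/\kappa)\le D+2/\kappa$.

Also, $D_0\ge a_K^+\ge D-\eta$ and $h(q)\le q(\log\kappa-1)+3/\kappa$. Substitution in (8) gives $q\le\eta+3/\kappa$, which bounds the total variation distance. ∎

**Lemma 4.** *If $8c_0\le36^{-2}$ and every component satisfies (7), then $\theta\in(0,1/2]$ can be chosen so that $\log(1+\Gamma)\le C_1\psi(\epsilon)$, with $C_1$ absolute.*

*Proof.* Fix $k$ and omit it from the component parameters. Hölder's inequality and the bound $\varphi(x;0,\tau^2)\le(2\pi\tau^2)^{-1/2}$ give
$$
B_j:=\int\varphi(x;\mu_j,v_j)^\theta\varphi(x;0,\tau^2)^{1-\theta}dx\le\min\{1,\theta^{-1/2}u_j^{1-\theta}\}.
$$
Suppose $r>0$ satisfies
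$$
x_j:=u_j/r\le\theta/9\quad(j\in S_k),\qquad \Lambda:=\theta^{-1/2}r^{1-\theta}\le1.\tag{9}
$$
Then $B_j\le\Lambda x_j^{1-\theta}$ on $S_k$, and $B_j\le1$ elsewhere. Only proper subsets of $S_k$ contribute to $\Gamma$, and each omits at least one index of $S_k$. Therefore
$$
\sum_{S\ne S_k}\int\rho_{k,S}^\theta\,d\mathcal N\le\Lambda\prod_{j\in S_k}\{\alpha_j^\theta+(1-\alpha_j)^\theta x_j^{1-\theta}\}.
$$
If $\alpha_j>1/2$, Hölder's inequality bounds the $j$th factor by $(1+x_j)^{1-\theta}\le e^{2\alpha_jx_j}$. If $\alpha_j\le1/2$, the factor is at most one, because $\alpha_j^\theta\le1-\theta/2$ and $x_j^{1-\theta}\le\theta e^{1/e}/3\le\theta/2$. Thus (7) gives
$$
\Gamma\le\Lambda e^{8\epsilon/r}.
$$

Fix an absolute $\epsilon_0\le e^{-2}$ with $18e\,\epsilon_0\log(1/\epsilon_0)\le1$. For $\epsilon\le\epsilon_0$, take $\theta=1/\log(1/\epsilon)$ and $r=18\epsilon/\sqrt\theta$. Since $s_*\ge\log\kappa\ge2/\theta$, on $S_k$ we have
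$$
u_j\le\epsilon\sqrt{8/s_*}\le2\epsilon\sqrt\theta=\theta r/9 .
$$
Moreover, $r^{-\theta}\le\epsilon^{-\theta}=e$, so $\Lambda\le18e\,\epsilon\log(1/\epsilon)\le1$. Hence (9) holds and $\Gamma\le18e^2\epsilon\log(1/\epsilon)$.

For $\epsilon>\epsilon_0$, take $\theta=r=1/2$. Then $\Lambda=1$ and $u_j\le\sqrt{8c_0}\le1/36$, so (9) holds again. Now $\log(1+\Gamma)\le\log2+16\epsilon\le(16+1/\epsilon_0)\epsilon$. ∎

## Appendix B. Theoretical results

### B.1 Capacity and structure

*Proof of Theorem 1.* Apply Lemma 3 to a mixture with divergence at most $a_K^++\eta$, and then apply Lemmas 2 and 4 to $\bar Q^+$. This gives
$$
b_K\le a_K^++\eta+2/\kappa+2C_1\psi(\epsilon).
$$
Let $\eta\downarrow0$ and use $1/\kappa\le\psi(\epsilon)$. ∎

*Proof of Theorem 2.* Apply the construction of Appendix A.2 to the mixture $\bar Q^+$ of Lemma 3, with $\theta$ from Lemma 4. Both $\log(1+\Gamma)$ and the right side of (6) are at most $\delta=C_2\Delta$ for an absolute $C_2$. Reduce $c_0$ so that $\delta\le1/100$. Then $\Gamma\le2\delta$.

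Call a value $v$ good if $g(v)\le\sqrt\delta$ and $N(v)\le K\sqrt\delta$. Markov's inequality gives
$$
\mathbb V(g>\sqrt\delta)\le\sqrt\delta,\qquad
\widetilde{\mathbb M}(N>K\sqrt\delta)\le\Gamma/\sqrt\delta+\Gamma\le4\sqrt\delta .
$$
By (6) and Pinsker's inequality, $d_{\rm TV}(\mathbb V,\widetilde{\mathbb M})\le\sqrt\delta$. Thus $V$ is good with probability at least $1-6\sqrt\delta>0$.

Let $v,v'$ be good. Both $Q_v$ and $Q_{v'}$ have divergence at most $b_K+\sqrt\delta$ from $\Pi$. Their sets of pairs share all $K$ default pairs, so their average $Q'$ is a list of length at most $K(1+2\sqrt\delta)$. By Lemma 1, $D_{\rm KL}(Q'\|\Pi)\ge b_K-2\sqrt\delta$. Pinsker's inequality and (3) now give
$$
\tfrac12d_{\rm TV}(Q_v,Q_{v'})^2\le\tfrac12D_{\rm KL}(Q_v\|Q')+\tfrac12D_{\rm KL}(Q_{v'}\|Q')\le3\sqrt\delta .
$$
The law induced by $\bar Q^+$ is $\mathbb EQ_V$. Fixing a good $v$ and averaging over $v'$, we obtain
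$$
d_{\rm TV}(Q,Q_v)\le\eta+3/\kappa+6\sqrt\delta+\sqrt6\,\delta^{1/4}.
$$

Finally, shorten $Q_v$ to a random $K$-list $R_I$ by Lemma 1. By (3),
$$
\mathbb E\big[\{D_{\rm KL}(R_I\|\Pi)-b_K\}+D_{\rm KL}(R_I\|Q_v)\big]\le3\sqrt\delta .
$$
Both summands are nonnegative, so some realization $R$ makes each at most $3\sqrt\delta$. Pinsker's inequality proves the stated bounds on $R$. Since $R$ uses at most $K$ supports, $d_{\rm TV}(R,\Pi)\ge1-r_K$, which gives the last assertion. ∎

### B.2 Sharpness and model size

From now on, $\zeta_j=X_j^\top y/(\sigma\sqrt n)$. When $X^\top X=nI$, completing the square shows that $\Pi$ is a product law. Its inclusion log-odds are
$$
L_j=\log\frac{\omega}{1-\omega}-\frac12\log\kappa+\frac{\kappa-1}{2\kappa}\zeta_j^2=\frac{\kappa-1}{2\kappa}(\zeta_j^2-t_n^2).\tag{10}
$$
Given inclusion, $\sqrt\kappa\,\beta_j/\tau\sim N(\bar\zeta_j,1)$, where $\bar\zeta_j=(1-1/\kappa)^{1/2}\zeta_j$.

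*Proof of Proposition 1.* Choose $y$ with $\bar\zeta_j^2=\log\kappa$ for every $j$. All supports then have probability $2^{-p}$, and $d_S=0$. This gives the stated $s_*$, and (2) gives $b_{2^k}=(p-k)\log2$.

The divergence of each active posterior from the slab is
$$
d=\tfrac12\{(1+\log\kappa)/\kappa-1+\log\kappa\}\le\tfrac12\log\kappa .
$$
Using this active posterior as the latent factor, with inclusion probability $\alpha$, costs $\log2-h(\alpha)+(1-\alpha)d$ by (1). The minimum over $\alpha$ is $\log2-\log(1+e^{-d})$. Use this factor on $p-k$ coordinates, and represent the other $k$ exactly with $2^k$ components. ∎

*Proof of Proposition 2.* It suffices to consider $Q\in\mathcal Q_K$ with divergence at most $b_1+1$. By (4), $Q(|S|\ne s_n)\to0$ uniformly over these laws and over $K$. Let $\widehat S_k$ be a most probable support of the $k$th component $Q_k$. Then
$$
2Q_k(|S|=s_n)-1\le|\mathbb E_{Q_k}(-1)^{|S|}|=\prod_j|1-2\alpha_{kj}|\le Q_k(S=\widehat S_k).
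$$
Hence $q=\Pr(S\ne\widehat S_C)\le2Q(|S|\ne s_n)\to0$. Conditioning on $S=\widehat S_C$ produces a $K$-list. By (3),
$$
D_{\rm KL}(Q\|\Pi)\ge(1-q)b_K-h(q)\ge b_K-qb_1-h(q).\qquad∎
$$

### B.3 Proof of the quadratic law

*Proof of Theorem 3.* All bounds below hold with probability tending to one. Let $\Pi^\circ\in\mathcal Q_1$ be the product law described at (10), using the observed $\zeta_j$. Write $\pi_S^\circ$ and $r_K^\circ$ for its analogues of $\pi_S$ and $r_K$.

**Scores.** Put $G=X^\top X/n$ and $\zeta^0=\sqrt n\beta^0/\sigma$, so that $\zeta\sim N(G\zeta^0,G)$. We have $t_n^2\asymp\log p$ and
$$
\|G\zeta^0-\zeta^0\|_\infty\le s_0\chi(t_n+B)=o\{1/(s_0t_n)\}.
$$
The Gaussian tail bound gives $\max_j\zeta_j^2=O(\log p)$ and $\max_{j\notin S_0}\zeta_j^2\le2\log p+1$. Thus $e^{L_j}\le4p^{1-a}$ for $j\notin S_0$, and
$$
\sum_{j\notin S_0}e^{\nu L_j}\to0\qquad\text{for each }\nu>\nu_0:=1/(a-1).\tag{11}
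$$
Note that $\nu_0<1$. Also, the $S_0$ block of $G-I$ has Frobenius norm at most $s_0\chi\to0$. The Gaussian KL formula therefore shows that the law of $\zeta_{S_0}$ is within $o(1)$ of $N(\zeta^0_{S_0},I)$ in total variation.

**Large supports.** Let $f_S$ be the marginal density of $y$ under support $S$, let $f_*$ be its true density, and put $\omega'=\omega/(1-\omega)$. The variable $\log(f_*/f_\varnothing)(y)$ has law $N(w/2,w)$, where $w=\|X\beta^0\|^2/\sigma^2=O(s_0\log p)$. Hence $f_*/f_\varnothing\le p^{(M-2)s_0}$ for some fixed integer $M\ge3$. For large $n$,
$$
\mathbb E\sum_{|S|>Ms_0}(2\omega')^{|S|}\frac{f_S(y)}{f_*(y)}\le\sum_{k>Ms_0}(2\omega'p)^k\le p^{-Ms_0}.
$$
Since $\pi_S\le\pi_S/\pi_\varnothing=(\omega')^{|S|}f_S/f_\varnothing$, Markov's inequality gives
$$
\sum_{|S|>Ms_0}2^{|S|}\pi_S\le p^{-s_0}.\tag{12}
$$
Such a support contains at least $s_0$ indices outside $S_0$. By (11), $\Pi^\circ(|S|>Ms_0)\le(\sum_{j\notin S_0}e^{L_j})^{s_0}=o(2^{-s_0})$. Both tails are negligible relative to $r_1^\circ\ge(1-o(1))2^{-s_0}$.

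**Comparison with the product law.** We have $d\Pi/d\Pi^\circ=e^{-\Phi}/Z^\circ$, where $Z^\circ$ is a constant and $\Phi=(2\sigma^2)^{-1}\sum_{i\ne j}X_i^\top X_j\beta_i\beta_j$. Write $A_S=(\kappa/\tau^2)(I+E_S)$, so that $\|E_S\|_{\rm op}\le|S|\chi$. Gaussian integration gives
$$
\log\frac{Z^\circ\pi_S}{\pi_S^\circ}=d_S+\tfrac12\bar\zeta_S^\top\{(I+E_S)^{-1}-I\}\bar\zeta_S,\qquad d_S=-\tfrac12\log\det(I+E_S).
$$
Both terms are $O(\chi s_0^2\log p)=o(1)$, uniformly over $|S|\le Ms_0$. Summing over these supports shows that $Z^\circ\to1$, so $\pi_S=(1+o(1))\pi_S^\circ$ uniformly on them. By independence under $\Pi^\circ$,
$$
a_1\le D_{\rm KL}(\Pi^\circ\|\Pi)=\mathbb E_{\Pi^\circ}\Phi+\log Z^\circ\le\frac\chi2\Big\{\sum_j\Pi^\circ(\gamma_j=1)|\zeta_j|\Big\}^2+o(1)\to0 .
$$
The same comparison, the tail bounds and (2) give $r_K=(1+o(1))r_K^\circ$ and $b_K=-\log r_K^\circ+o(1)$, uniformly in $K$. With (12), this implies $s_*=O(s_0+\log n)=o(\sqrt\kappa)$. Theorem 1 yields
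$$
\sup_K|a_K^++\log r_K^\circ|\to0.\tag{13}
$$

**Tilted support laws.** We evaluate $r_K^\circ$ by the tilting argument used for source-coding exponents (see Csiszár and Körner, 2011). Put $\widehat S=\{j:L_j>0\}$ and
$$
F(S)=\sum_{j\in S\triangle\widehat S}|L_j|,\qquad \Psi(\nu)=\sum_j\log(1+e^{-\nu|L_j|}),\qquad \pi^{(\nu)}_S=e^{-\nu F(S)-\Psi(\nu)} .
$$
The law $\pi^{(\nu)}$ is a product with log-odds $\nu L_j$, and $\pi^{(1)}=\pi^\circ$. We claim that
$$
\Psi(\nu)/H_n\to1/(2\nu)\qquad(\nu>\nu_0).\tag{14}
$$

By (11), only $S_0$ matters. By the total variation bound and symmetry, we may take its scores to be independent $N(t_n+\delta_j,1)$ variables. Negative scores contribute $o(1/t_n)$ to the expectation of each summand. For a nonnegative score $t_n+w/t_n$, we have $L_j=(1-1/\kappa)\{w+w^2/(2t_n^2)\}$, so $|L_j|\ge|w|/3$. Dominated convergence gives, uniformly in $|\delta_j|\le B$,
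$$
\mathbb E\log(1+e^{-\nu|L_j|})\sim\frac{\varphi(\delta_j)}{t_n}\int_{\mathbb R}\log(1+e^{-\nu|w|})\,dw=\frac{\pi^2\varphi(\delta_j)}{6\nu t_n}.
$$
The summands lie in $[0,\log2]$ and $H_n\to\infty$, so Chebyshev's inequality proves (14). The same calculation shows that $\#\{j:|L_j|\le c\}\asymp H_n$ for each fixed $c>0$.

By passing to almost surely convergent subsequences and using monotonicity in $\nu$, we may treat (14) as a deterministic limit for all $\nu>\nu_0$. The log moment generating function of $F$ under $\pi^{(\nu)}$ is $w\mapsto\Psi(\nu-w)-\Psi(\nu)$. Since the limit in (14) is differentiable, Chernoff's bound gives a collection $\mathcal T_\nu$ of supports with $\pi^{(\nu)}(\mathcal T_\nu)\to1$ on which $F/H_n\to1/(2\nu^2)$ uniformly. It follows that
$$
\frac{\log|\mathcal T_\nu|}{H_n}\to\frac1\nu,\qquad \frac{\log\pi^\circ(\mathcal T_\nu)}{H_n}\to-\frac12\Big(1-\frac1\nu\Big)^2.\tag{15}
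$$

**The error curve.** Suppose $\log K/H_n\to x\in(0,1)$. Hölder's inequality gives
$$
\log r_K^\circ\le(1-x)\log K+x\Psi(1/x)-\Psi(1)=-\tfrac12(1-x)^2H_n+o(H_n).
$$
For $\nu>1/x$, the collection $\mathcal T_\nu$ eventually has at most $K$ elements. Letting $\nu\downarrow1/x$ in (15) gives the matching lower bound. Also, $-\log r_1^\circ=\Psi(1)\sim H_n/2$. The quantity $-\log r_K^\circ$ is nonnegative and nonincreasing in $K$, and the limiting curve is continuous. The convergence is therefore uniform in $K$, and (13) proves the quadratic law.

If $x>1$, then $r^\circ_{K_n}\ge\pi^\circ(\mathcal T_1)\to1$. Hence $a^+_{K_n}\to0$, and (1) and Pinsker's inequality give $d_{\rm TV}(Q_n,\Pi)\to0$. If $x<1$, then $r_{K_n}\to0$, and Theorem 2 gives $d_{\rm TV}(Q_n,\Pi)\to1$.

**Inclusion probabilities.** Let $0<x<1$, put $\nu=1/x$, and take the list $R$ from Theorem 2. By (4) and (12), $R(|S|>Ms_0)\to0$. Let $R'$ be its support law conditioned on $|S|\le Ms_0$. Its entropy satisfies $H(R')\le\log K_n$. By (3) and the comparison of $\pi_S$ with $\pi_S^\circ$,
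$$
D_{\rm KL}(R'\|\pi^\circ)\le\tfrac12(1-x)^2H_n+o(H_n).
$$
Therefore
$$
\begin{aligned}
D_{\rm KL}(R'\|\pi^{(\nu)})&=\nu\{D_{\rm KL}(R'\|\pi^\circ)-\Psi(1)\}+(\nu-1)H(R')+\Psi(\nu)\\
&\le\{(x/2-1)+(1-x)+x/2+o(1)\}H_n=o(H_n).
\end{aligned}
$$
Divergence from a product law dominates the sum of the marginal divergences. Pinsker's inequality thus gives
$$
\sum_j\{R'(\gamma_j=1)-(1+e^{-\nu L_j})^{-1}\}^2=o(H_n).
$$
Uniformly in $j$, we have $R'(\gamma_j=1)=Q_n(\gamma_j=1)+o(1)$ and $\pi_j=(1+e^{-L_j})^{-1}+o(1)$. The latter also gives $|\mathcal U|\asymp H_n$. Averaging over $\mathcal U$ and applying Cauchy–Schwarz completes the proof. ∎

### B.4 Proof of the pure-noise limit

*Proof of Theorem 4.* The posterior is the product law (10). Hence $a_1=0$, $d_S=0$ and $b_K=-\log r_K$. Put $t=\sqrt{2\log p}$ and $c=\lambda\sqrt{2\pi}/(2pt)$. The scores are independent standard normal variables, so $\max_j|\zeta_j|\le t$ with probability tending to one. On this event, since $p\le n$,
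$$
e^{L_j}=(1+o(1))\,c\,e^{\zeta_j^2/2},\qquad -L_j/\log p=1-(\zeta_j/t)^2+o(1),
$$
uniformly in $j$.

For $0\le u\le1$, the sum $\sum_jce^{\zeta_j^2/2}\mathbf 1\{|\zeta_j|\le ut\}$ has mean $\lambda u$. Its independent summands are at most $cp\to0$, so its variance tends to zero. Thus $\max_j\pi_j\to0$, and the measure with mass $\pi_j$ at $|\zeta_j|/t$ converges to $\lambda$ times Lebesgue measure on $[0,1]$. In particular, $b_1=\sum_j\log(1+e^{L_j})\to\lambda$ and $s_*=O_{\mathbb P}(\log n)$. Theorem 1 gives $a_K^+=-\log r_K+o_{\mathbb P}(1)$, uniformly in $K$.

By the Poisson limit for independent rare events, the points $\{|\zeta_j|/t:j\in S\}$ converge under $\Pi$ to a Poisson process of rate $\lambda$ on $[0,1]$. Since $-\log\pi_S=b_1-\sum_{j\in S}L_j$, the posterior law of $-\log\pi_S/\log p$ converges to that of $\sum_{i\le N}(1-U_i^2)$. This limit has unbounded support and no atoms on $(0,\infty)$.

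For every $\delta>0$,
$$
\Pi(\pi_S\ge1/K)\le r_K\le\Pi(\pi_S\ge p^{-\delta}/K)+p^{-\delta}.
$$
Take $K=\lceil p^x\rceil$, let $n\to\infty$, and then let $\delta\downarrow0$. ∎
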